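# Depth as a Shortcut: Negative Client Weights in Linearized Federated Tuning with Random Layer Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated tuning with heterogeneous clients, each client trains only as many layers of a residual network as it can hold. FedRA redraws these layers at random in every round, to keep the strongest clients from dominating the global model. We prove limits on this remedy for linearized networks, when client depths differ and no client holds the whole model.

First, suppose the tangent kernel has fixed input modes and depends on two submodels only through the number of layers they share. This holds for infinitely wide networks with linear or bilinear blocks. For any loss and at every round, each mode of the full model is then a fixed combination of the average submodels at the clients' depths. The identity is exact under plain averaging, and holds in expectation under FedRA's averaging with a frozen head. Its coefficients alternate in sign and are at least as large as the Lagrange weights for extrapolating to full depth. This bound is sharp. At convergence, with squared loss and realizable targets, every second depth therefore has negative weight, and data heterogeneity can be amplified exponentially in the number of depths.

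Second, take any smooth architecture with weak residual branches, a trained head and nonsingular tangent Gram matrices on a finite input set. With squared loss and plain averaging, every allocation law that offers each client all layers equally often can make the full model misclassify every input over a long stretch of training. This happens even when all clients share one Bayes classifier.

## 1. Introduction

Federated tuning adapts a pre-trained model to data held by many clients. When some devices cannot hold the model, a common solution is to give them fewer layers. Depth-based methods [2, 3] give each client a prefix of the network. Su, Li and Xue [1] observed that the upper layers then learn only from the strongest clients, and called this *feature imbalance*. Their algorithm, FedRA, gives each client a fresh random subset of the $L$ layers in every round. Every layer then learns from every client, even if nobody can run the full model.

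We ask how far this idea can go in balancing the clients. It leaves one asymmetry in place: a client with budget $k$ always trains at depth $k$, while the global model runs at depth $L$. The network can use depth to tell the clients apart, and the global model must then extrapolate in depth.

The simplest case is an additive model, in which the layer set $S$ outputs $u_0+\sum_{l\in S}u_l$. Its average output at depth $k$ is affine in $k$. If the submodels of depths 4 and 10 fit targets $y_4$ and $y_{10}$, the 12-layer model outputs
$$\tfrac43\,y_{10}-\tfrac13\,y_4 .$$
The weak client reaches every layer, yet its weight is negative.

One might hope that interactions between layers, better aggregation weights or a better balanced allocation would remove this effect. In the linearized settings below, they do not. Our contributions are as follows.

- **A sharp lower bound.** For tangent kernels that depend on layer overlap, we prove an identity between the full model and its submodels. Its coefficients alternate in sign and dominate the Lagrange weights, however strongly the layers interact (Theorem 1).
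- **Exponential amplification.** In these models, with squared loss and small steps, gradient heterogeneity $\delta^2$ can leave a stationarity error of at least $(\Lambda-1)^2\delta^2/4$. Here $\Lambda$ is the sum of the absolute Lagrange weights, and it can reach $2^{L-1}-1$ (Theorem 2). Prefix allocation leaves at most $\delta^2$ on the same instance.
- **A limit for all balanced allocations.** For smooth nondegenerate architectures with weak branches, extrapolation in depth occurs at finite width and in finite time (Theorem 3). Equal use of all layers, the property that motivates FedRA, is enough to cause it.

## 2. Related Work

**FL for Heterogeneous Clients.** The convergence bounds in [1, 4, 5] have residual terms governed by masking error and by the number of clients covering a parameter. Shulgin and Richtárik [6] exhibit an irreducible bias of subnetwork training on quadratics. The analysis in [7] shows convergence to stationary points of a masked objective. Zhang et al. [8] report experimentally that small subnetworks can harm the global model. These works bound or exhibit a bias. We know of no earlier result that determines the sign of each client's weight or bounds its size from below in terms of the budgets alone.

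**Linearized Tuning.** We use the tangent-kernel model of training [9, 10] and compute infinite-width kernels by [11]. The expansion of a residual network over subsets of layers follows Veit et al. [12]. Random layer dropping goes back to stochastic depth [13]. Rewriting local steps as one step on a modified quadratic is an idea of Charles and Konečný [14].

**Interpolation and Total Positivity.** Our tools are classical. Averaging over sets of a fixed size is Minsky–Papert symmetrization [15]. Alternating interpolation weights are a standard consequence of total positivity [16], and Lemma 1 belongs to a known family of inequalities between minors [17]. Theorem 3 is in the spirit of the flat limit, in which kernel interpolation becomes polynomial interpolation [18]. We show that federated layer allocation has this structure, and that the flat limit is its most favorable case among overlap kernels.

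## 3. The Limits of Random Allocation

### 3.1. Problem Setting

There are $N$ clients. Client $n$ has a budget $k_n\in\{1,\dots,L-1\}$ and a data share $a_n>0$, with $\sum_n a_n=1$. Let $\mathcal B$ be the set of distinct budgets, $D=|\mathcal B|$ and $k_{\max}=\max\mathcal B$.

The trainable parameters are $r=(r_0,r_1,\dots,r_L)$, initialized at zero. Here $r_l$ is the adapter of layer $l$, and $r_0$ is the change in the head. We omit $r_0$ if the head is frozen. The linearized submodel on $S\subseteq[L]$, with its initial output subtracted, is
$$f_r(x,S)=\langle r,\Phi(x,S)\rangle .$$
The feature map is finite-dimensional and satisfies $\|\Phi(x,S)\|^2\le h$. Its block $\Phi_l(x,S)$ vanishes for $l\in[L]\setminus S$.

Write $\bar f_r(x,k)$ for the average of $f_r(x,S)$ over all $S$ of size $k$. The full model is $\bar f_r(x,L)$.

Put $\mathcal K=\mathcal B$ if the head is trained, and $\mathcal K=\mathcal B\cup\{0\}$ if it is frozen. In the second case $\bar f_r(x,0)=0$. The Lagrange weights and their total size are
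$$\ell_k=\prod_{m\in\mathcal K\setminus\{k\}}\frac{L-m}{k-m},\qquad \Lambda=\sum_{k\in\mathcal B}|\ell_k| .$$
The signs of the $\ell_k$ alternate, starting with $+$ at $k_{\max}$.

### 3.2. The Overall Framework

Each round has four steps.

① The server draws a set $S_n$ of size $k_n$ from a fixed law for each client, independently across clients and rounds. The allocation is *$s$-balanced* if
$$\Pr(A\subseteq S_n)=\binom{k_n}{|A|}\Big/\binom{L}{|A|}\quad\text{for all } n \text{ and } |A|\le s .$$
FedRA's uniform allocation is $s$-balanced for every $s$. An allocation is 1-balanced exactly when each client receives all layers equally often.

② Client $n$ receives the submodel on $S_n$.

③ It takes $J$ gradient steps, possibly stochastic, and returns its parameter change $\Delta_n$.

④ The server sets $r_l\leftarrow r_l+\sum_n\gamma_{n,l}\Delta_{n,l}$. The coefficients are fixed functions of the current allocation, with $\gamma_{n,l}\ge0$ and $\sum_n\gamma_{n,l}\le1$.

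Call the rule in step ④ *regular* if there are constants $c_n>0$ and $\rho\in(0,1]$ such that
$$\mathbb E[\gamma_{n,l}\mid S_n]=c_n\quad(l\in S_n),\qquad \mathbb E[\gamma_{n,0}\mid S_n]=\rho c_n .$$
For a frozen head we drop the second condition and take $\rho=1$. Let $P$ multiply the head block by $\rho$ and fix the other blocks.

*Plain averaging*, $\gamma_{n,l}=a_n$, is always regular with $\rho=1$. *FedRA's rule* averages each layer over the clients holding it. Under a 1-balanced allocation it has
$$c_n=\mathbb E\,\frac{a_n}{a_n+\sum_{m\ne n}a_m\xi_m},$$
where the $\xi_m$ are independent Bernoulli$(k_m/L)$ variables. It is therefore regular whenever the head is frozen. With a trained head, it is regular when $a_n/c_n$ does not depend on $n$.

### 3.3. Convergence

We say that $\Phi$ is an **overlap model** if there are linearly independent functions $\psi_1,\dots,\psi_p$, called modes, such that the head kernel and the total adapter kernel both have the form
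$$\sum_{i}\kappa_i(|S\cap S'|)\,\psi_i(x)\psi_i(x'). \tag{1}$$
Then $\langle\Phi(x,S),P\Phi(x',S')\rangle$ also has this form, and from now on $\kappa_i$ refers to that kernel. Expand
$$\kappa_i(u)=\sum_{j=0}^L\lambda_{i,j}\binom uj ,$$
and call mode $i$ *active* if $\lambda_{i,j}>0$ for all $j\ge1$. A superscript $i$ denotes the coefficient of $\psi_i$. Section 4.1 gives examples.

**Theorem 1.** *In an overlap model there are numbers $\omega_{i,k}$, depending only on $\kappa_i$, $\mathcal K$ and $L$, such that*
$$\frac{\omega_{i,k}}{\ell_k}\ge1\quad(k\in\mathcal K),\qquad \bar f_r^{\,i}(L)=\sum_{k\in\mathcal K}\omega_{i,k}\,\bar f_r^{\,i}(k). \tag{2}$$
*The identity holds for every iterate $r=r^{(t)}$ under plain averaging. Under any regular rule it holds for $r=\mathbb E r^{(t)}$, provided the updates are integrable. The losses, data, allocation laws and step sizes are arbitrary. If $0\in\mathcal K$, then $\sum_{k\in\mathcal K}\omega_{i,k}=1$. For every $\mathcal K$, the constant $1$ in (2) is best possible.*

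For the remaining results we make the following assumption.

**(A)** Client $n$ uses exact gradients of $\frac12\|f_r(\cdot,S_n)-y_{k_n}\|^2_{L^2(\pi_n)}$, where $\pi_n$ is its input law and $y_{k_n}$ is its regression function. The aggregation rule is regular, and the step size satisfies $0<\eta\le\rho\min_n c_n/(2Jh)$.

Thus clients with equal budgets share a target. Let $F_n$ be client $n$'s loss for the full model, and set
$$F=\frac1N\sum_nF_n,\qquad \delta=\sup_{r,n}\|\nabla F_n(r)-\nabla F(r)\| .$$

**Theorem 2.** *Assume (A), an overlap model and uniform allocation. Suppose the modes are linearly independent in each $L^2(\pi_n)$, and each $y_k$ is a combination of active modes. Then*
$$\lim_{t\to\infty}\mathbb E\,\bar f_{r^{(t)}}(\cdot,L)=\sum_i\Big(\sum_{k\in\mathcal B}\omega_{i,k}\,y_k^i\Big)\psi_i. \tag{3}$$
*Under plain averaging, the full model also converges to this limit almost surely.*

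*In particular, let $D\ge2$, let all $\pi_n$ be equal, and take $y_k=\operatorname{sign}(\ell_k)\psi$ for an active mode $\psi$. Then $\delta>0$ and*
$$\liminf_{t\to\infty}\mathbb E\|\nabla F(r^{(t)})\|^2\ \ge\ \tfrac14(\Lambda-1)^2\delta^2. \tag{4}$$

The next result does not need the overlap assumption. Consider any residual network
$$e_l=e_{l-1}+v_l\,B_l(e_{l-1};r_l),\qquad v_l=\varepsilon\mathbf 1[l\in S],$$
with $C^\infty$ blocks and head, on a finite input set $X$. Let $\Phi(x;v)$ be the gradient of its output in $r$ at $r=0$, and take $h$ to bound $\|\Phi(x;v)\|^2$ for $v\in[0,1]^L$. Define
$$\Psi_A(x)=\Big(\prod_{l\in A}\partial_{v_l}\Big)\Phi(x;v)\Big|_{v=0}.$$
The network is *$s$-nondegenerate* if the vectors $\Psi_A(x)$, for $x\in X$ and $|A|\le s$, are linearly independent. We omit $A=\varnothing$ if the head is frozen.

For $s=1$ this is a Gram-matrix condition. The vector $\Psi_\varnothing$ has no adapter component, and $\Psi_{\{l\}}$ has none outside layer $l$. It therefore suffices that the head features $\Psi_\varnothing(x)$, and for each $l$ the $l$-th blocks of $\Psi_{\{l\}}(x)$, have nonsingular Gram matrices on $X$.

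**Theorem 3.** *Let $1\le s\le|\mathcal K|-1$. Assume (A), the linearization of an $s$-nondegenerate network, an $s$-balanced allocation, and $\pi_n(x)>0$ for all $n$ and $x$. Suppose $y_k=g(k)$ for a polynomial $g:\mathbb R\to\mathbb R^X$ of degree at most $s$, with $g(0)=0$ if the head is frozen. Then, for all sufficiently small $\varepsilon>0$ and all $T\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\big\|\bar f_{r^{(t)}}(\cdot,L)-g(L)\big\|^2\le C\Big(\frac{1}{\varepsilon^{2s}T}+\varepsilon^{2s+4}T\Big), \tag{5}$$
*where $C$ does not depend on $\varepsilon$ or $T$. For $s=|\mathcal K|-1$ the targets are arbitrary, and $g(L)=\sum_{k\in\mathcal B}\ell_ky_k$.*

The proofs are in the supplementary materials. Three consequences stand out.

1) When $D\ge2$, the deepest clients have weight greater than one in (3), and the next deepest have negative weight. Under plain averaging, changing the shares $a_n$ has no effect on these weights.

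2) Better coverage does not help. Duplicating clients increases the number who train each layer but leaves $\Lambda$ unchanged.

3) The bound in [1, Theorem 1] has residual terms for gradient noise, heterogeneity and adapter norm. By (4), a bound for small step sizes that omits the adapter-norm term must put a factor of at least $(\Lambda-1)^2/4$ on $\delta^2$.

## 4. Examples

All numbers in this section come from the formulas above, not from experiments.

### 4.1. Setup

**Models.** For inputs on the unit sphere, consider the width-$m$ network with $e_0=W_0x$ and
$$e_l=e_{l-1}+\mathbf 1[l\in S]\sqrt{\tfrac\beta m}\,(W_l^0+r_l)\Big(\frac{W_l^1e_{l-1}}{\sqrt m}\odot\dots\odot\frac{W_l^qe_{l-1}}{\sqrt m}\Big).$$
Its output is $(w+r_0)^\top e_L/\sqrt m$, and all frozen entries are independent standard Gaussians. The blocks are linear for $q=1$ and bilinear for $q=2$. As in [1], the adapter modifies the last matrix of each block, although here it has full rank.

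**Proposition 1.** *For every $\beta>0$ and $q\ge1$, the infinite-width tangent kernel defines an overlap model. For $q=1$ the modes are the input coordinates, and all are active. For $q=2$ the constant mode is active.*

**Budgets.** We take $L=12$. The budgets $\{4,6,10\}$ are those of the mixed experiment in [1] with no full-depth client. The budgets $\{3,4,6,8,10\}$ are those of its main experiment with the full-depth client removed.

### 4.2. The Main Results

| Budgets | $\ell_k$, trained head | $\ell_k$, frozen head |
|---|---|---|
| $4,10$ | $-\frac13,\ \frac43$ | $-1,\ \frac85$ |
| $4,6,10$ | $1,\ -2,\ 2$ | $3,\ -4,\ \frac{12}5$ |
| $3,4,6,8,10$ | $\frac{128}{35},\ -9,\ 12,\ -\frac{54}5,\ \frac{36}7$ | $\frac{512}{35},\ -27,\ 24,\ -\frac{81}5,\ \frac{216}{35}$ |

*Table 1. In every overlap model, the weights have these signs and at least these magnitudes.*

**Label noise alone can reverse the classifier.** Let all clients share a labeling $b:X\to\{\pm1\}$. A client with budget $k$ sees each label flipped with probability $(1-\theta(k))/2$, where
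$$\theta(k)=\frac{k_{\max}+L-2k}{2L}.$$
Its regression function is $\theta(k)b$. Since $\theta>0$ on $\mathcal B$, every client has Bayes classifier $b$. However, $\theta(L)<0$.

**Corollary 1.** *Take these targets in Theorem 3, with $s=1$, $D\ge2$ and a trained head. At a uniformly random round $t<T$, with probability $1-O(\varepsilon^{-2}/T+\varepsilon^6T)$, every client's submodel classifies all inputs according to $b$ and the full model classifies all inputs according to $-b$.*

This covers every 1-balanced allocation under plain averaging. It also covers FedRA's own rule with two clients of budgets $(4,10)$ and shares $(\frac13,\frac23)$. There $c=(\frac49,\frac89)$, so the rule is regular with $\rho=\frac34$.

With more budgets, little noise is needed. Take the last row of Table 1, a trained head and $s=4$. Give budgets 3, 6 and 10 a noise rate of 3%, and give the others clean labels. Then
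$$g(12)=(20.8\cdot0.94-19.8)\,b=-0.248\,b .$$

**Comparison with prefix allocation.** In overlap models, prefix allocation has exactly the imbalance described in [1], but does not amplify it.

**Proposition 2.** *In an overlap model with $S_n=\{1,\dots,k_n\}$ and plain averaging, the full model equals the deepest client's submodel at every round. Under the other assumptions of Theorem 2, it converges almost surely to $y_{k_{\max}}$, and $\limsup_t\|\nabla F(r^{(t)})\|^2\le\delta^2$.*

### 4.3. Extreme heterogeneous scenarios

**1) Many distinct budgets.** Lagrange weights reproduce polynomials of degree less than $D$. Applying them to the Chebyshev polynomial $\mathsf T_{D-1}(2k/k_{\max}-1)$ gives
$$\Lambda\ge\mathsf T_{D-1}(2L/k_{\max}-1)$$
for a trained head. If $k_{\max}\le L/2$, this is at least $\frac12(3+2\sqrt2)^{D-1}$. If $\mathcal B=\{1,\dots,L-1\}$, then $|\ell_k|=\binom{L-1}{k-1}$ and $\Lambda=2^{L-1}-1$. Freezing the head multiplies $\ell_k$ by $L/k$, which only increases $\Lambda$.

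**2) Identical data.** With a frozen head and a common target $y$, the limit (3) has coefficients $(1-\omega_{i,0})y^i$. If $D$ is even and $k_{\max}\le L/2$, then
$$\omega_{i,0}\ge\prod_{k\in\mathcal B}(L/k-1)>1 .$$
The mean FedRA model therefore reverses every mode of the target that all clients have learned. For budgets 3 and 4 out of 12, the factor is at most $-5$.

### 4.4. More Results

A natural repair is to multiply each retained branch by $L/|S|$, as in inverted dropout. In linear networks this lowers the bound but preserves the signs.

**Proposition 3.** *For the infinite-width network with $q=1$ and branches rescaled by $L/|S|$, statements (2) and (3) hold with $\mathcal K=\mathcal B$ and with $\ell_k$ replaced by*
$$(k/L)^{D-1}\prod_{m\in\mathcal B\setminus\{k\}}\frac{L-m}{k-m}.$$

For budgets $4,6,10$, these bounds are $\frac19,-\frac12,\frac{25}{18}$.

## 5. Conclusions

Random allocation lets every client reach every layer, but ties each client's data to one depth. In overlap models, the full model combines these depths with alternating weights, and polynomial extrapolation is the best case. With weak branches, extrapolation occurs for general smooth nondegenerate architectures and for all balanced allocations.

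These results concern linearized training, and their consequences appear once the submodels fit their own targets. They do not contradict the gains measured in [1] after 100 rounds. We have not proved sign alternation for strong ReLU or layer-normalized blocks, or for FedRA's rule with a trained head and arbitrary data shares.

## References

[1] S. Su, B. Li, X. Xue. FedRA: A random allocation strategy for federated tuning to unleash the power of heterogeneous clients. arXiv:2311.11227.

[2] R. Liu et al. No one left behind: Inclusive federated learning over heterogeneous devices. KDD, 2022.

[3] M. Kim, S. Yu, S. Kim, S.-M. Moon. DepthFL: Depthwise federated learning for heterogeneous clients. ICLR, 2023.

[4] Y. Wang et al. Theoretical convergence guaranteed resource-adaptive federated learning with mixed heterogeneity. KDD, 2023.

[5] H. Zhou, T. Lan, G. Venkataramani, W. Ding. Every parameter matters. arXiv:2310.08670.

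[6] E. Shulgin, P. Richtárik. Towards a better theoretical understanding of independent subnetwork training. ICML, 2024.

[7] On the convergence and stability of distributed sub-model training. arXiv:2511.06132.

[8] K. Zhang et al. Memory-adaptive depth-wise heterogeneous federated learning. arXiv:2303.04887.

[9] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. NeurIPS, 2018.

[10] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. NeurIPS, 2019.

[11] G. Yang. Tensor programs II: Neural tangent kernel for any architecture. arXiv:2006.14548.

[12] A. Veit, M. Wilber, S. Belongie. Residual networks behave like ensembles of relatively shallow networks. NeurIPS, 2016.

[13] G. Huang et al. Deep networks with stochastic depth. ECCV, 2016.

[14] Z. Charles, J. Konečný. Convergence and accuracy trade-offs in federated learning and meta-learning. AISTATS, 2021.

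[15] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[16] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[17] M. Skandera. Inequalities in products of minors of totally nonnegative matrices. J. Algebraic Combin., 2004.

[18] T. Driscoll, B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. Comput. Math. Appl., 2002.

[19] A. M. Whitney. A reduction theorem for totally positive matrices. J. Analyse Math., 1952.

## Supplementary Materials

### A. An extrapolation inequality

For increasing tuples $I,V$ of equal length, write $[I|V]$ for the minor with rows $I$ and columns $V$. A matrix is *totally nonnegative* if all its minors are nonnegative. Tuples are compared entrywise.

**Lemma 1.** *In a totally nonnegative matrix, if $I\le I'$ and $V\le V'$, then*
$$[I|V]\,[I'|V']\ge[I|V']\,[I'|V].$$

*Proof.* Every totally nonnegative matrix is a limit of matrices whose minors are all positive [19]. We may therefore assume that all minors are positive.

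Suppose first that $I'$ and $V'$ are each obtained by raising one entry by one. The Desnanot–Jacobi identity gives
$$[I|V][I'|V']-[I|V'][I'|V]=[I\cup I'\,|\,V\cup V']\;[I\cap I'\,|\,V\cap V']>0,$$
where the empty minor is 1. So $\log[I|V]$ has a positive mixed difference across such a pair of steps.

In general, connect $I$ to $I'$ by repeatedly raising the last entry that differs, and do the same for $V$. Summing the mixed differences over the resulting grid proves the claim. ∎

**Lemma 2.** *Let $z_0<\dots<z_L$, let $p_j(z)=\prod_{i<j}(z-z_i)$, and let $\mu_0,\dots,\mu_L\ge0$. Put*
$$G(k,k')=\sum_{j=0}^L\mu_j\,p_j(z_k)\,p_j(z_{k'}).$$
*For every nonempty $\mathcal K\subseteq\{0,\dots,L-1\}$ there are numbers $\omega_k$ with*
$$G(L,k')=\sum_{k\in\mathcal K}\omega_kG(k,k')\quad(k'\in\mathcal K),\qquad \omega_k/\ell_k^z\ge1,$$
*where $\ell^z_k=\prod_{m\in\mathcal K\setminus\{k\}}\frac{z_L-z_m}{z_k-z_m}$. If $0\in\mathcal K$, they also satisfy $\sum_k\omega_k=1$.*

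*Proof.* We first show by induction on $L$ that $E=(p_j(z_k))_{k,j}$ is totally nonnegative. Let $\tilde p_j$ and $\tilde E$ be the corresponding objects for the nodes $z_1,\dots,z_L$. For $j\ge1$,
$$p_j=\tilde p_j+(z_j-z_0)\tilde p_{j-1},$$
and $\tilde p_L$ vanishes at these nodes. Hence $E$ is $\operatorname{diag}(1,\tilde E)$ times the lower bidiagonal matrix with diagonal $(1,z_1-z_0,\dots,z_L-z_0)$ and subdiagonal entries 1. Both factors are totally nonnegative, so $E$ is too, by Cauchy–Binet.

All minors below are minors of $E$. Let $V_0=(0,\dots,|\mathcal K|-1)$. The $p_j$ are monic, so $[I|V_0]$ is a positive Vandermonde determinant. Let $\mathcal K_k=(\mathcal K\setminus\{k\})\cup\{L\}$. Then $\mathcal K_k\ge\mathcal K$ and $[\mathcal K_k|V_0]/[\mathcal K|V_0]=|\ell_k^z|$. Every $V$ satisfies $V\ge V_0$, so Lemma 1 gives
$$[\mathcal K_k|V]\ge|\ell_k^z|\,[\mathcal K|V]. \tag{6}$$

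Assume for now that all $\mu_j>0$, and put $\mu_V=\prod_{j\in V}\mu_j$. By Cauchy–Binet,
$$\det G_{I,\mathcal K}=\sum_V\mu_V[I|V][\mathcal K|V].$$
In particular $G_{\mathcal K,\mathcal K}$ is invertible. Apply Cramer's rule and move row $L$ to the last position. This gives
$$\omega_k=(-1)^{|\{m\in\mathcal K:\,m>k\}|}\;\frac{\sum_V\mu_V[\mathcal K_k|V][\mathcal K|V]}{\sum_V\mu_V[\mathcal K|V]^2}. \tag{7}$$
The sign is that of $\ell_k^z$, and by (6) the fraction is at least $|\ell_k^z|$. If $0\in\mathcal K$, then $G(k,0)=\mu_0$ for all $k$, so the equation for $k'=0$ gives $\sum_k\omega_k=1$.

The fraction in (7) is a weighted average of the finitely many ratios $[\mathcal K_k|V]/[\mathcal K|V]$ with nonzero denominator. It is therefore bounded independently of $\mu$. For general $\mu\ge0$, apply the result to $\mu_j+\tau$ and take a convergent subsequence as $\tau\downarrow0$. ∎

### B. Proof of Theorem 1

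**Positivity.** The modes are linearly independent. For each $i$, some finite combination of point evaluations therefore equals 1 on $\psi_i$ and 0 on the other modes. Apply this combination to $\Phi(\cdot,S)$ and call the result $\Phi^i(S)$. Then
$$\kappa_i(|S\cap S'|)=\langle\Phi^i(S),P\Phi^i(S')\rangle,$$
so this matrix is positive semidefinite. It also equals
$$\sum_{A\subseteq S\cap S'}\lambda_{i,|A|}=\big(Z\operatorname{diag}(\lambda_{i,|A|})Z^\top\big)_{S,S'},\qquad Z_{S,A}=\mathbf 1[A\subseteq S].$$
The inclusion matrix $Z$ is unitriangular when sets are ordered by size. Hence every $\lambda_{i,j}\ge0$.

**Symmetrization.** Fix $S'$ of size $k'$. A uniform $k$-set contains a given $j$-set with probability $\binom kj/\binom Lj$. Therefore
$$\mathbb E_{|S|=k}\,\kappa_i(|S\cap S'|)=\sum_j\lambda_{i,j}\frac{\binom kj\binom{k'}j}{\binom Lj}=:G_i(k,k'). \tag{8}$$
This is the kernel of Lemma 2 with $z_k=k$ and $\mu_j=\lambda_{i,j}/(j!^2\binom Lj)$. Let $\omega_{i,k}$ be the weights given by that lemma.

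**The identity.** If $r=P\Phi(x',S')$ with $|S'|=k'\in\mathcal K$, then $\bar f_r^{\,i}(k)=\psi_i(x')G_i(k,k')$, and the identity in (2) follows from Lemma 2. By linearity, it holds on
$$\mathcal V=P\operatorname{span}\{\Phi(x,S):|S|\in\mathcal K\}.$$

For any loss, $\Delta_n$ lies in the span of the vectors $\Phi(x,S_n)$. Under plain averaging $P$ is the identity, so every iterate lies in $\mathcal V$.

Under a regular rule, $\Delta_n$ is independent of the other clients' current sets, given the past and $S_n$. The expected increment is thus $P\sum_nc_n\mathbb E\Delta_n\in\mathcal V$. Hence $\mathbb Er^{(t)}\in\mathcal V$.

**Sharpness.** For the linear network of Section 4.1, $\mu_j$ is a constant times $\beta^j$ (see Section E). The constant is positive, except for $j=0$ with a frozen head. In that case $0\in\mathcal K$, so only tuples $V$ containing 0 contribute to (7), and the factor $\mu_0$ cancels. As $\beta\to0$, the term $V_0$ dominates both sums in (7). Thus $\omega_{i,k}\to\ell_k$. ∎

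### C. Proof of Theorem 2

Define the training error
$$R(r)=\sum_n\mathbb E_{S_n}\|f_r(\cdot,S_n)-y_{k_n}\|^2_{L^2(\pi_n)} .$$

**Lemma 3.** *Under (A), for any feature map as in Section 3.1, any allocation laws, any $r^\circ$ and any $T$,*
$$\mathbb E\|r^{(T)}\|^2+\sum_{t<T}\mathbb ER(r^{(t)})\le C\big(\|r^\circ\|^2+T\,R(r^\circ)\big),$$
*where $C$ depends only on $\eta$, $J$, $\rho$ and the $c_n$.*

*Proof.* Fix a client $n$ and a set $S$. Let $\mathsf F$ be the operator $r\mapsto f_r(\cdot,S)\in L^2(\pi_n)$, so that $\|\mathsf F\|^2\le h$. Put $d=\mathsf Fr-y_{k_n}$ and $d^\circ=\mathsf Fr^\circ-y_{k_n}$. The $J$ local steps give
$$\Delta_n=-\mathsf F^*Md,\qquad M=\eta\sum_{j<J}(I-\eta\mathsf F\mathsf F^*)^j,\qquad \eta I\preceq M\preceq J\eta I .$$
Writing $\|d\|_M^2=\langle d,Md\rangle$, we obtain
$$2\langle\Delta_n,r-r^\circ\rangle=-2\langle Md,d-d^\circ\rangle\le\|d^\circ\|_M^2-\|d\|_M^2,\qquad \|\Delta_n\|^2\le J\eta h\|d\|_M^2 .$$

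Let $Q(r)=\sum_nc_n\mathbb E_{S_n}\|d\|_M^2$, and let $\zeta$ be the server's increment. Conditionally on $r$, regularity gives $\mathbb E\zeta=P\sum_nc_n\mathbb E\Delta_n$. Convexity in each block and the step-size bound give
$$\mathbb E\|\zeta\|^2_{P^{-1}}\le\rho^{-1}\sum_n\mathbb E\|\Delta_n\|^2\le\tfrac12Q(r).$$
Therefore
$$\mathbb E\|r+\zeta-r^\circ\|_{P^{-1}}^2\le\|r-r^\circ\|_{P^{-1}}^2-\tfrac12Q(r)+Q(r^\circ).$$
Sum over rounds, using $r^{(0)}=0$ and $\eta(\min_nc_n)R\le Q\le J\eta R$. ∎

**An exact fit exists.** Let $i$ be an active mode. The matrix $\big(\binom kj\big)_{k,j\in\mathcal B}$ is unitriangular, so (8) shows that $G_i$ is positive definite on $\mathcal B$. Solve
$$\sum_{k'\in\mathcal B}G_i(k,k')\alpha_{i,k'}=y_k^i\qquad(k\in\mathcal B),$$
and set
$$r^\circ=P\sum_{i\text{ active}}\ \sum_{k'\in\mathcal B}\alpha_{i,k'}\,\mathbb E_{|S'|=k'}\Phi^i(S').$$
By (8), $f_{r^\circ}(\cdot,S)=y_{|S|}$ whenever $|S|\in\mathcal B$. Thus $R(r^\circ)=0$.

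**The limit.** Lemma 3 gives $\sum_t\mathbb ER(r^{(t)})<\infty$. Hence $R(r^{(t)})\to0$ almost surely, and $R(\mathbb Er^{(t)})\to0$ by convexity.

The allocation is uniform and the modes are independent in $L^2(\pi_n)$. So along any sequence in $\mathcal V$ with $R\to0$, we have $\bar f^{\,i}(k)\to y_k^i$ for $k\in\mathcal B$. Theorem 1 now gives (3), as well as almost sure convergence under plain averaging.

**The lower bound.** Let $\sigma_n=\operatorname{sign}(\ell_{k_n})$, let $\bar\sigma$ be the mean of the $\sigma_n$, and put $u=\mathbb E_x[\psi(x)\Phi(x,[L])]$. We have
$$\langle u,Pu\rangle=\sum_i\kappa_i(L)\langle\psi,\psi_i\rangle_{L^2}^2>0,$$
because $\psi$ is active. Also $\nabla F_n-\nabla F=(\bar\sigma-\sigma_n)u$. Both signs occur, so $0<\delta\le2\|u\|$.

By (3), the mean full model tends to $\Omega\psi$ with $\Omega\ge\Lambda\ge1$. Since $\nabla F$ is affine, Jensen's inequality gives
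$$\liminf_t\mathbb E\|\nabla F(r^{(t)})\|^2\ge(\Omega-\bar\sigma)^2\|u\|^2\ge\tfrac14(\Lambda-1)^2\delta^2 .\qquad∎$$

### D. Proofs of Theorem 3 and Corollary 1

All constants here are independent of $\varepsilon$, $T$ and $r$. Apply the fundamental theorem of calculus in each $v_l$. This gives $\Phi(x,S)=\sum_{A\subseteq S}\widehat\Phi_A(x)$, where
$$\widehat\Phi_A(x)=\int_{[0,\varepsilon]^A}\Big(\prod_{l\in A}\partial_{v_l}\Big)\Phi(x;v)\,dv_A=\varepsilon^{|A|}\big(\Psi_A(x)+O(\varepsilon)\big). \tag{9}$$
The coordinates of $v$ outside $A$ are zero in this integral.

**An approximate fit exists.** Write $g(k)=\sum_{j\le s}g_j\binom kj$. By nondegeneracy, the vectors $\varepsilon^{-|A|}\widehat\Phi_A(x)$ with $|A|\le s$ have a Gram matrix whose inverse is bounded for small $\varepsilon$. Hence there is $r^\circ$ with
$$\|r^\circ\|=O(\varepsilon^{-s}),\qquad \langle r^\circ,\widehat\Phi_A(x)\rangle=g_{|A|}(x)\quad(|A|\le s).$$
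For a frozen head, $A=\varnothing$ is left out of the Gram matrix, and both sides of its equation are zero.

By (9), the terms with $|A|>s$ contribute $O(\varepsilon)$. Thus $f_{r^\circ}(\cdot,S)=g(|S|)+O(\varepsilon)$ and $R(r^\circ)=O(\varepsilon^2)$. Lemma 3 yields
$$\max_{t\le T}\mathbb E\|r^{(t)}\|^2+\sum_{t<T}\mathbb ER(r^{(t)})=O(\varepsilon^{-2s}+\varepsilon^2T). \tag{10}$$

**A fit of small norm must extrapolate.** For any $r$, define the polynomial
$$p_r(k)=\sum_{|A|\le s}\langle r,\widehat\Phi_A(\cdot)\rangle\binom{k}{|A|}\Big/\binom L{|A|},$$
which has degree at most $s$. By $s$-balance and (9),
$$\mathbb E_{S_n}f_r(\cdot,S_n)=p_r(k_n)+O(\varepsilon^{s+1}\|r\|),\qquad \bar f_r(\cdot,L)=p_r(L)+O(\varepsilon^{s+1}\|r\|).$$
So $p_r-g$ is $O(\sqrt{R(r)}+\varepsilon^{s+1}\|r\|)$ on $\mathcal B$. It vanishes at 0 if the head is frozen. Its degree is less than $|\mathcal K|$, so Lagrange's formula gives the same bound at $L$. Therefore
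$$\|\bar f_r(\cdot,L)-g(L)\|^2=O\big(R(r)+\varepsilon^{2s+2}\|r\|^2\big).$$

Average over $t<T$ and use (10). The result is $O(\varepsilon^{-2s}/T+\varepsilon^2+\varepsilon^{2s+4}T)$. The middle term is the geometric mean of the other two, which proves (5).

For Corollary 1, take $g(k)=\theta(k)b$. The numbers $\theta(k_n)>0$ and $\theta(L)<0$ do not depend on $\varepsilon$ or $T$. Apply Markov's inequality to (5) for the full model, and to (10) for the submodels. ∎

### E. Proofs of the propositions

**Proposition 1.** We use the following result of [11]. Consider a network built from Gaussian matrix multiplications and coordinatewise maps with polynomially bounded derivatives, whose readout is an independent centered Gaussian vector used nowhere else. Its tangent kernel converges almost surely as the width grows. The limit can be computed by treating the transposed matrices in the backward pass as independent copies.

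Fix $(x,S)$ and $(x',S')$, and let $c$ be the limiting normalized inner product of their hidden states. Initially $c=\langle x,x'\rangle$. A layer outside $S\cap S'$ adds an independent centered term to at most one pass, so it changes neither the forward nor the backward cross-covariance.

A shared layer adds $\beta c^q$ to $c$ and multiplies the backward cross-covariance by $1+\beta qc^{q-1}$. Its adapter contributes $\beta c^q$ times the backward cross-covariance above it. The head kernel $c$ and the adapter kernel $\Theta$ are therefore obtained from $(\langle x,x'\rangle,0)$ by applying
$$(c,\Theta)\mapsto\big(c+\beta c^q,\ \Theta+\beta c^q+\beta qc^{q-1}\Theta\big) \tag{11}$$
exactly $|S\cap S'|$ times. Both kernels are polynomials in $\langle x,x'\rangle$. The Funk–Hecke formula puts them in the form (1), with finitely many spherical harmonics as modes.

For $q=1$ and overlap $u$,
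$$c=\langle x,x'\rangle\sum_j\beta^j\binom uj,\qquad \Theta=\langle x,x'\rangle\sum_jj\beta^j\binom uj .$$
Thus $\lambda_{i,j}=(\rho+j)\beta^j$ with a trained head, and $\lambda_{i,j}=j\beta^j$ with a frozen head.

For $q=2$, the map (11) is the identity plus a polynomial map with nonnegative coefficients. Composing a polynomial with (11) and subtracting the original therefore preserves nonnegativity of coefficients. For $j\ge1$, the $j$-th forward difference of $\Theta$ at $u=0$ is consequently a polynomial in $\langle x,x'\rangle$ with nonnegative coefficients and degree $2^j$. Its spherical average is positive, so the constant mode is active. ∎

**Proposition 2.** Every trained set is contained in $S^*=\{1,\dots,k_{\max}\}$, so it has the same overlap with $S^*$ as with $[L]$. The iterates are combinations of the features of trained sets. Hence $f_r(\cdot,[L])=f_r(\cdot,S^*)$ at every round.

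The vector $r^\circ$ of Section C also fits the prefixes, so Lemma 3 gives $R(r^{(t)})\to0$ almost surely. For a deepest client $n$, the full model then tends to $y_{k_n}$ and $\nabla F_n\to0$. Finally, $\|\nabla F\|\le\|\nabla F_n\|+\delta$. ∎

**Proposition 3.** For sets of sizes $k,k'\ge1$, rescaling replaces $\beta$ by $\beta L^2/(kk')$ in (11). In (8), each factor $\binom kj$ therefore becomes $(L/k)^j\binom kj$, and likewise for $k'$. Put $z_k=-1/k$. For $j\ge1$,
$$(L/k)^j\binom kj=\frac{L^j}{j}\prod_{i=1}^{j-1}(z_k-z_i).$$
The term $j=0$ is constant and merges with the term $j=1$. Thus Lemma 2 applies with the nodes $z_1<\dots<z_L$ and with all coefficients positive. In particular, $G_i$ is invertible on $\mathcal B$. Since
$$\frac{z_L-z_m}{z_k-z_m}=\frac kL\cdot\frac{L-m}{k-m},$$
the Lagrange weights are those stated. The proofs of the identity in Section B and of the limit in Section C now apply unchanged. ∎
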